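# Dimension-free two-sided bounds for density-ratio robust Kalman filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study state estimation when the prior, the transitions and the likelihoods lie in density ratio classes around a linear Gaussian model with positive definite covariances. For a single class, Benavoli and Zaffalon showed that the set of means is an ellipsoid. We extend their theorem to the filter. First, for nonzero measurement matrices, we determine by a scalar recursion the smallest closed convex set that contains the deviations of all posterior means from the Kalman estimate, for all observations. If the transitions are precise, it is the exact set of deviations for every record of observations. Second, we prove that this set lies between 5/6 and 2 times an explicit Minkowski sum of ellipsoids, for every dimension, horizon and degree of imprecision. The factor 2 is optimal. Third, we disprove the conjecture that prediction preserves the shape of the set of means and of the smallest credible ellipsoid. Finally, for detectable time-invariant systems, we obtain bounds uniform in time and in the observations, and the exact exponent by which imprecision can inflate the posterior tails.

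*Keywords:* Coherent lower expectations, density ratio class, Kalman filter, Minkowski sum, credible region.

## 1. Introduction

This paper asks how far the Bayesian estimate of the state of a linear system can move from the Kalman filter (KF) estimate when the noise densities are known only up to bounded factors. Such knowledge is described by the *density ratio class*, or *constant odds-ratio* (COR) model [1, 2].

Benavoli and Zaffalon [3] built a filter on this model, starting from the general theory in [4]. They showed that the estimates undominated under squared loss are the posterior means. Their Theorem 6 gives the set of means, and a credible ellipsoid, for one COR model with a Gaussian nominal density. Prediction destroys the COR structure, so that theorem does not apply to the filter. They conjectured that both sets nevertheless keep the shape of the nominal covariance, and computed them by Monte Carlo integration.

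Several other lines of work are related. The upper expectation of a single COR model is an expectile, and the resulting convex bodies are studied in [5]. Sums of ellipsoids of means arise in Kalman filtering with bounded additive biases [6], where all posteriors remain Gaussian. Time-uniform perturbation bounds in the Hilbert metric are known for mixing transitions [7], which linear Gaussian transitions generally are not. Recently, Del Moral and Gerber [8] obtained time-uniform upper bounds of order $\Delta\log(1+1/\Delta)$ for local errors of size $\Delta$. They cover much more general models and perturbations than we do, with model-dependent constants and a compatibility condition on the observations. González et al. [9] bound the expected total variation error under misspecified dynamics. These results do not give the size or shape of the set of means of the COR filter.

We make the following contributions, always for positive definite nominal covariances.

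First, we compute a set $\mathcal K_t$, independent of the observations, that contains all deviations of posterior means from the KF estimate (Theorem 1). It is the smallest such closed convex set when the measurement matrices are nonzero. It is exact for every record when the transitions are precise.

Second, our main result gives $\mathcal K_t$ in closed form up to the factors $5/6$ and $2$ (Theorem 2). The formula uses only Riccati matrices and the scalar function appearing in [3, Th. 6].

Third, we disprove both parts of the conjecture and determine exactly when prediction yields an ellipsoid of means (Theorem 3).

Finally, for time-invariant systems with a nonzero measurement matrix and persistent imprecision, we show that $\mathcal K_t$ stays bounded exactly under detectability. In that case we also find the leading correction to the KF credible ellipsoid at high credibility levels (Theorem 4).

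### Notation

We write $x^k=(x_0,\dots,x_k)$, and $\tilde y^t=(\tilde y_1,\dots,\tilde y_t)$ is the observed record. $N$ is a standard Gaussian variable with density $\phi$ and distribution function $\Phi$, and $z^\pm=\max(\pm z,0)$. For $D\succeq0$, the ellipsoid $\mathcal E(D)=\{D^{1/2}u:|u|\le1\}$ has support function $\sqrt{v^TDv}$. Sums of sets are Minkowski sums.

## 2. Robust filtering with the COR model

The nominal system is
$$x_k=A_kx_{k-1}+w_k,\qquad y_k=C_kx_k+v_k,\qquad x_k\in\mathbb R^n,$$
with independent $x_0\sim\mathcal N(\hat x_0,P_0)$, $w_k\sim\mathcal N(0,Q_k)$ and $v_k\sim\mathcal N(0,R_k)$. Throughout, $P_0,Q_k,R_k\succ0$. The KF mean and covariance are $\hat x_t$ and $P_t$.

A COR model with parameter $\epsilon$ consists of the unnormalised densities between $1-\epsilon$ and $1$ times a nominal density. We write $1-\epsilon$ as $e^{-a_0}$ for the prior, $e^{-a_k}$ for the $k$th transition and $e^{-b_k}$ for the $k$th likelihood, and put $b_0=0$. The *admissible posteriors* of the path are obtained by multiplying the nominal posterior density by
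$$\prod_{k=0}^t\frac{q_k(x^k)\,r_k(x^k)}{n_k(x^{k-1})},\qquad e^{-a_k}\le q_k\le1,\quad e^{-b_k}\le r_k\le e^{b_k},\tag{1}$$
and normalising. Here $q_k,r_k$ are Borel functions, and $n_k$ is the integral of $q_k$ in $x_k$ against the nominal transition (the prior, if $k=0$). This is the model of [3, Eqs. (51), (57)].

Let $\mathcal X_t^*$ be the closed convex hull of the admissible posterior means of $X_t$. Its support function is the upper expectation $\overline E[v^TX_t\mid\tilde y^t]$.

### 2.1. The static Gaussian case

Put $\Gamma_\ell(z)=e^\ell z^+-z^-=\max_{1\le f\le e^\ell}fz$, and define $\gamma(\ell)$ by
$$E\,\Gamma_\ell(N-\gamma(\ell))=0.$$
For $1-\epsilon=e^{-\ell}$ this is the equation $\gamma=\epsilon[\phi(\gamma)+\gamma\Phi(\gamma)]$. In our notation, [3, Th. 6] states that $\mathcal X_0^*=\hat x_0+\gamma(a_0)\mathcal E(P_0)$.

We shall use its scalar form. If $\xi$ is centred Gaussian with standard deviation $\sigma$, and $F$ is any random variable in $[1,e^\ell]$, then
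$$E[F\xi]\le\gamma(\ell)\,\sigma\,E[F].\tag{2}$$
Indeed, $F\cdot(\xi-\gamma\sigma)\le\Gamma_\ell(\xi-\gamma\sigma)$, and the right side has mean zero. Equality holds when $F=e^\ell$ on $\{\xi>\gamma\sigma\}$ and $F=1$ elsewhere.

Define
$$\psi(x)=\log\int_0^\infty z\,e^{xz-z^2/2}dz=\log\frac{E(N+x)^+}{\phi(x)},\qquad \omega=\psi'(0)=\sqrt{\pi/2}.$$
On $[0,\infty)$, $\gamma$ is the inverse of $x\mapsto\psi(x)-\psi(-x)$. Let $\beta$ be the inverse of $x\mapsto\psi(x)+\omega x$.

**Lemma 1.** *The function $\gamma$ is increasing and concave, and $\frac56\gamma\le\beta\le\gamma$. Both functions are asymptotic to $\ell/\sqrt{2\pi}$ as $\ell\to0$, and to $\sqrt{2\ell}$ as $\ell\to\infty$.*

*Proof:* The function $\psi$ is increasing and convex with $\psi(0)=0$, so $0\le-\psi(-x)\le\omega x$ for $x\ge0$. This gives $\beta\le\gamma$. The asymptotics follow from $2\omega=\sqrt{2\pi}$ and $\psi(x)\sim x^2/2$ as $x\to\infty$.

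Let $p(z)\propto z^+e^{xz-z^2/2}$ be a density, with mean $m$. For $0\le z<m$,
$$\log\frac{p(m+z)}{p(m-z)}=\log\frac{m+z}{m-z}+2(x-m)z$$
is convex and vanishes at $0$. Also $p(m-z)=0$ for $z\ge m$. Hence, for some $z_0\ge0$, the function $\delta(z)=p(m+z)-p(m-z)$ has the sign of $z-z_0$ on $(0,\infty)$. Since $\int_0^\infty z\delta(z)dz=0$,
$$\psi'''(x)=\int_0^\infty z(z^2-z_0^2)\delta(z)\,dz\ge0.$$
Thus $\gamma^{-1}$ is convex and $\gamma$ is concave.

Now let $c=5/6$, $\nu=\psi''(0)=2-\pi/2$ and $\theta=\nu(1-c^2)=0.131\ldots$, so that $\theta(1-\theta)>1/9$. Fix $x\ge0$. Since $\psi''\ge\nu$ on $[0,\infty)$,
$$\psi'(x)-c\psi'(cx)\ge(1-c)\omega+\theta x.$$
Integration by parts gives $\psi''(u)+\psi'(u)^2=2+u\psi'(u)$ for all real $u$. Therefore $h=\psi'(-x)>0$ satisfies $h^2+xh\ge2-\nu=\omega^2$, and
$$h+\theta x\ge(1-\theta)h+\theta\omega^2/h\ge2\omega\sqrt{\theta(1-\theta)}\ge(2c-1)\omega.$$
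Combining the two displays gives $\psi'(x)+\psi'(-x)\ge c\psi'(cx)+c\omega$. Integrating, $\gamma^{-1}(x)\ge\beta^{-1}(cx)$, that is, $\beta\ge c\gamma$. ■

## 3. Reduction to a scalar recursion

Fix $t$. Let $Z_k$ be $X_k$ minus its nominal mean given $\tilde y^t$, so that $Z_t=X_t-\hat x_t$. Under the nominal posterior, $Z^t$ is a centred Gaussian Markov chain whose law $\Pi$ does not depend on the record. Unmarked expectations of functions of $Z^t$ refer to $\Pi$.

Let $\mathcal F_k=\sigma(Z^k)$, with $\mathcal F_{-1}$ trivial, and put
$$M_k=E[Z_t\mid\mathcal F_k],\qquad D_k=\operatorname{Cov}(M_k).$$
For $k\ge0$, $M_k$ is a linear function of $Z_k$, and $M_k-M_{k-1}$ is independent of $\mathcal F_{k-1}$. Moreover,
$$D_k=P_t-P_t^{(k)},\qquad 0=D_{-1}\preceq D_0\preceq\dots\preceq D_t=P_t,$$
where $P_t^{(k)}$ is the KF covariance at time $t$ when the Riccati recursion is restarted from zero at time $k$.

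The imprecision enters through
$$\lambda_k=a_k+a_{k+1}+2b_k\quad(k<t),\qquad\lambda_t=a_t+2b_t,\qquad\ell_k=\sum_{j=k}^t\lambda_j,\qquad\ell_{t+1}=0.$$

For a direction $v$, write $s_k=\sigma_k^2=v^TD_kv$ with $\sigma_k\ge 0$. Define functions of one real variable by
$$V_t(x)=x,\qquad V_{k-1}(x)=E\,\Gamma_{\lambda_k}\!\Big(V_k\big(x+\sqrt{s_k-s_{k-1}}\,N\big)\Big),\quad k=t,\dots,0.\tag{3}$$
They are convex, with slopes in $[1,e^{\ell_0}]$. Let $H(v)$ be the unique solution of $V_{-1}(-H(v))=0$.

**Theorem 1.** *$H$ is the support function of a compact convex set $\mathcal K_t$ that does not depend on the record.*

*(i) For every record, $\mathcal X_t^*-\hat x_t\subseteq\mathcal K_t$. Equality holds if $a_1=\dots=a_t=0$.*

*(ii) Assume $C_k\ne0$ for every $k\ge1$ with $a_k>0$. Then $\mathcal K_t$ is the smallest closed convex set containing $\mathcal X_t^*-\hat x_t$ for all records.*

*Proof:* Let $\mathcal G$ be the set of probability laws
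$$d\mu\propto\prod_{k=0}^tf_k(Z^k)\,d\Pi,\qquad1\le f_k\le e^{\lambda_k},$$
and let $\mathcal K_t$ be the closed convex hull of $\{E_\mu Z_t:\mu\in\mathcal G\}$. Put $G_k=V_k(v^TM_k-H(v))$. Then
$$E[f_kG_k\mid\mathcal F_{k-1}]\le E[\Gamma_{\lambda_k}(G_k)\mid\mathcal F_{k-1}]=G_{k-1}.$$
Iterating gives $E[(v^TZ_t-H(v))\prod_kf_k]\le G_{-1}=0$. Equality holds if $f_k=e^{\lambda_k}$ on $\{G_k>0\}$ and $f_k=1$ elsewhere. Thus $H$ is the support function of $\mathcal K_t$, and it is attained with each $f_k$ a function of $Z_k$ alone.

(i) Up to a constant, (1) is the product of the factors $q_kr_k/n_{k+1}$, with $n_{t+1}=1$. Since $e^{-a_{k+1}}\le n_{k+1}\le1$ for $k<t$, the $k$th factor ranges in a fixed interval whose endpoints have ratio $e^{\lambda_k}$. So every admissible law of $Z^t$ belongs to $\mathcal G$. If $a_1=\dots=a_t=0$, the choices of $q_0,r_1,\dots,r_t$ produce all of $\mathcal G$.

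(ii) It suffices to prove the following.

(A) *Every $\mu\in\mathcal G$ with factors $f_k(Z_k)$ is a limit, in total variation and in mean, of admissible laws of $Z^t$ for suitable records.*

Split $f_k=f_k'f_k''f_k'''$ into powers of $f_k$ with values in $[1,e^{a_k}]$, $[1,e^{a_{k+1}}]$ and $[1,e^{2b_k}]$, taking $f_t''=1$.

If $k\ge1$ and $a_k>0$, the nominal covariance of $y_k$ and $w_k$ is $C_kQ_k\ne0$. The nominal posterior mean of $w_k$ is therefore a nonconstant affine function of the record. Choose a record $y$ outside the kernels of the linear parts of these finitely many functions, and consider the records $\theta y$ as $\theta\to\infty$. The posterior covariances are fixed, so for these $k$ the event $|w_k|>\sqrt\theta$ has nominal posterior probability tending to one.

Set $r_k=e^{-b_k}f_k'''$, $q_0=e^{-a_0}f_0'$ and, for $k\ge1$,
$$q_k=\begin{cases}e^{-a_k}f_k'(Z_k),&|x_k-A_kx_{k-1}|>\sqrt\theta,\\ 1/f_{k-1}''(Z_{k-1}),&\text{otherwise.}\end{cases}$$
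These choices are admissible. The normaliser $n_k$ is computed under the nominal transition, where the first case has vanishing probability. Hence $n_k-1/f_{k-1}''\to0$ uniformly.

The weight (1) therefore converges in $\Pi$-probability to a constant multiple of $\prod_kf_k$. It stays between two positive constants, so (A) follows by dominated convergence. ■

For each direction, (3) involves $t+1$ one-dimensional convolutions, whatever the state dimension. It can be evaluated before any data arrive.

## 4. The set of posterior means in closed form

For an increasing function $g$ with $g(0)=0$, let
$$\mathcal S_t[g]=\sum_{k=0}^t\big(g(\ell_k)-g(\ell_{k+1})\big)\,\mathcal E\big(P_t-P_t^{(k)}\big).$$
By summation by parts, its support function is
$$\sum_{k=0}^tg(\ell_k)(\sigma_k-\sigma_{k-1}).\tag{4}$$
For $t=0$, $\hat x_0+\mathcal S_0[\gamma]$ is the ellipsoid of [3, Th. 6].

**Theorem 2.** *For every system of Section 2, every $t$ and all imprecision parameters,*
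$$\tfrac56\,\mathcal S_t[\gamma]\ \subseteq\ \mathcal S_t[\beta]\ \subseteq\ \mathcal K_t\ \subseteq\ 2\,\mathcal S_t[\gamma].$$
*The constant $2$ cannot be lowered, even for $n=1$ and precise transitions.*

*Proof:* The first inclusion follows from (4) and Lemma 1. Fix $v\ne0$ and put $T=s_t$.

*Step 1: the outer inclusion.* Let $\mu\in\mathcal G$ and $\Delta_k=v^T(M_k-M_{k-1})$. Put $g_k=E_\mu\Delta_k/(s_k-s_{k-1})$, with $g_k=0$ if $s_k=s_{k-1}$, in which case $\Delta_k=0$. Let $g(s)=g_k$ on $(s_{k-1},s_k)$, and let $G(s)=\int_s^Tg^2$. Then $E_\mu v^TZ_t=\int_0^Tg$.

Under $\Pi$, the variable $\sum_{k\ge j}g_k\Delta_k$ is centred Gaussian, independent of $\mathcal F_{j-1}$, with variance $G(s_{j-1})$. Its mean under $\mu$ is also $G(s_{j-1})$. Apply (2) conditionally on $\mathcal F_{j-1}$, with $F=\prod_{k\ge j}f_k$, and average under $\mu$. This gives $G(s_{j-1})\le\gamma(\ell_j)\sqrt{G(s_{j-1})}$, so
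$$\sqrt{G(s)}\le\gamma(\ell_j)\qquad\text{for }s\ge s_{j-1}.$$

We next use a classical inequality of Hardy–Copson type [10, Ch. IX], whose short proof we recall. On the interval where $G>0$ we have $2g\le g^2\sqrt{s/G}+\sqrt{G/s}$, and $g$ vanishes beyond it. The two terms on the right have equal integrals, because
$$\int g^2\sqrt{s/G}\,ds=-2\int\sqrt s\,d\sqrt G=\int\sqrt{G/s}\,ds.$$
Consequently
$$E_\mu v^TZ_t\le\int_0^T\sqrt{G(s)/s}\,ds\le2\sum_j\gamma(\ell_j)(\sigma_j-\sigma_{j-1}).$$

*Step 2: Brownian motion killed on a curve.* For the inner inclusion we shall construct a subsolution of (3). Let $B$ be a standard Brownian motion, and let $g$ now be a $\frac12$-Hölder function on $(-\infty,T]$. For $s\le\tau\le T$ and $z\in\mathbb R$, put
$$\xi_\tau=z+B_{\tau-s}+g(\tau)-g(s),\qquad u_g(s,z)=E\big[\xi_T\,I_{\{\min_{[s,T]}\xi\ge0\}}\big].$$
We need three facts.

(a) *The function $u_g$ is continuous, grows at most linearly in $z$, and vanishes for $z\le0$. Also $u_g(T,z)=u_0(s,z)=z^+$.*

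By the strong Markov property and the law of the iterated logarithm, if $\xi$ first reaches zero before $T$, it almost surely takes negative values immediately afterwards. So the event $\{\min\xi=0<\xi_T\}$ is null. Off this event the integrand is continuous in $(s,z)$, and dominated convergence applies. The formula for $u_0$ follows by optional stopping.

(b) *For fixed $s$ and $z$, the map $g\mapsto u_g(s,z)$ is log-concave.*

Impose $\xi\ge0$ only on a finite grid containing $T$. The integrand times the Gaussian density is then jointly log-concave in the grid values of $B$ and $g$. Marginals of log-concave functions are log-concave, by Prékopa's theorem [11]. Refining the grid proves (b).

(c) *If $g(\tau)=c\sqrt{(s_k-\tau)^+}$, with $c>0$ and $s<s_k$, then $u_g(s,z)/z\to e^{-\psi(c)}$ as $z\downarrow0$.*

The function
$$(s,x)\mapsto x+\frac{c}{E(N+c)^+}\,E\big(\sqrt{s_k-s}\,N-x\big)^+$$
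solves the backward heat equation and vanishes on $x=-g(s)$. At time $s_k$ it equals $x=u_g(s_k,x)$ for $x\ge0$. By optional stopping it equals $u_g(s,x+g(s))$ for $x\ge-g(s)$. Its slope on the curve is $1-c\Phi(c)/E(N+c)^+=e^{-\psi(c)}$.

*Step 3: the choice of curve.* Fix $\eta\in(0,1)$, and put $\beta_k=\eta\beta(\ell_k)$ and
$$d(s)=\sum_{k=0}^t(\beta_k-\beta_{k+1})\sqrt{(s_k-s)^+}.$$
Suppose $s_{j-1}\le s<s_j$ and $\ell_j>0$. For $\theta>0$, the function $\theta d$ is, on $[s,T]$, a convex combination of the functions $\theta\beta_j\sqrt{(s_k-\cdot)^+}$ with $k\ge j$. By (b) and (c),
$$\liminf_{z\downarrow0}u_{\theta d}(s,z)/z\ge e^{-\psi(\theta\beta_j)}.\tag{5}$$
Applying (b) to $0=\frac1{1+\theta}(\theta d)+\frac\theta{1+\theta}(-d)$ gives $(u_{-d}/z)^\theta\le z/u_{\theta d}$. Use (5) and then let $\theta\downarrow0$ to obtain
$$\limsup_{z\downarrow0}u_{-d}(s,z)/z\le e^{\omega\beta_j}.$$
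Since $\eta<1$, the definition of $\beta$ gives $\psi(\beta_j)+\omega\beta_j<\ell_j$. Together with (5) for $\theta=1$, this yields
$$\liminf_{z\downarrow0}\frac{e^{\ell_j}u_d(s,z)-u_{-d}(s,z)}{z}>0.\tag{6}$$

*Step 4: the inner inclusion.* Define
$$U_j(s,x)=e^{\ell_j}u_d\big(s,x+d(s)\big)-u_{-d}\big(s,-x-d(s)\big).$$
The two terms are expected payoffs of Brownian motion killed on the curve $x=-d(s)$, one on each side of it. Hence $U_j$ is continuous, vanishes on the curve, and solves $\partial_sU_j+\frac12\partial_{xx}U_j=0$ off the curve for $s<T$. Also $U_j=\Gamma_{\lambda_j}(U_{j+1})$ and $U_{t+1}(T,x)=x$.

We claim that
$$U_j(s_{j-1},x)\le E\,U_j\big(s_j,x+\sqrt{s_j-s_{j-1}}\,N\big).\tag{7}$$
This is trivial if $s_{j-1}=s_j$. If $\ell_j=0$, both sides equal $x$. Otherwise let $w(s,x)=E\,U_j(s_j,x+\sqrt{s_j-s}\,N)$ and, for $\varepsilon>0$,
$$\Psi=U_j-w-\varepsilon\big(x^2+2(s_j-s)\big).$$
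This function attains its maximum on $[s_{j-1},s_j]\times\mathbb R$. Suppose it does so at a point with $s<s_j$.

- Off the curve, a maximum requires $\partial_s\Psi\le0$ and $\partial_{xx}\Psi\le0$. But $\partial_s\Psi+\frac12\partial_{xx}\Psi=\varepsilon>0$.
- On the curve, (6) and the smoothness of $w$ give $\Psi(s,x+z)+\Psi(s,x-z)>2\Psi(s,x)$ for small $z>0$.

Both cases are impossible. The maximum is therefore at $s=s_j$, where $\Psi\le0$. Letting $\varepsilon\downarrow0$ proves (7).

By (3), (7) and backward induction, $V_{j-1}\ge U_j(s_{j-1},\cdot)$ for $j=t+1,\dots,0$. In particular $V_{-1}(-d(0))\ge U_0(0,-d(0))=0$, so
$$H(v)\ge d(0)=\eta\sum_k\big(\beta(\ell_k)-\beta(\ell_{k+1})\big)\sigma_k.$$
Letting $\eta\uparrow1$ gives $\mathcal S_t[\beta]\subseteq\mathcal K_t$.

*Step 5: optimality of the constant 2.* Let $z_k$ be the zero of $V_k$. Bounding the convex function $V_k$ below by a supporting line at $z_k$ in (3) gives $z_{k-1}\le z_k-\gamma(\lambda_k)\sqrt{s_k-s_{k-1}}$. Thus
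$$H(v)\ge\sum_k\gamma(\lambda_k)\sqrt{s_k-s_{k-1}}.\tag{8}$$
Any values $0<s_0<\dots<s_t$ and $\lambda_k\ge0$ occur for a scalar system with $v=1$. Take $P_0=s_0$, $a_0=\lambda_0$ and, for $k\ge1$, $A_k=1$, $C_k=0$, $Q_k=s_k-s_{k-1}$, $a_k=0$, $b_k=\lambda_k/2$.

Choose $\sigma_k=\theta^k$ and $\ell_k=\Lambda\theta^{-2k}$ for $0\le k\le t$, where $\theta>1$. As $\Lambda\to\infty$, (8) and Lemma 1 give
$$\liminf\frac{H(1)}{\sum_k\gamma(\ell_k)(\sigma_k-\sigma_{k-1})}\ge\frac{(t-1)(1-\theta^{-2})}{1+t(1-\theta^{-1})}.$$
The right side tends to $1+1/\theta$ as $t\to\infty$, and $\theta$ may be arbitrarily close to $1$. By continuity, small nonzero $C_k$ serve equally well. ■

Two comments are in order.

- No stability or observability assumption is used. The memory of the system enters only through the matrices $P_t-P_t^{(k)}$.
- The outer bound holds for every record. So does the inner bound when the transitions are precise. The next result extends it to imprecise transitions.

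**Corollary 1.** *If $a_k\le\theta b_k$ for $k=1,\dots,t$ and some $\theta\ge0$, then for every record*
$$\frac{5}{6(1+\theta)}\,\mathcal S_t[\gamma]\subseteq\mathcal X_t^*-\hat x_t\subseteq2\,\mathcal S_t[\gamma].$$

*Proof:* Setting $a_1=\dots=a_t=0$ shrinks $\mathcal X_t^*$ and divides each $\ell_k$ by at most $1+\theta$. Apply Theorems 1(i) and 2 to this smaller model, and use (4) and the concavity of $\gamma$. The same theorems, applied to the original model, give the outer inclusion. ■

## 5. The conjecture on the shape

The conjecture following [3, Eq. (48)] concerns one prediction step with $a_0=a_1$. It asserts that the set of means and the minimum-volume credible ellipsoid retain the shape of the nominal covariance ellipsoid. Pure prediction is the case $C_k=0$, $b_k=0$ of our model.

**Lemma 2.** *Let $S_0,\dots,S_t\succeq0$ with $S_t\succ0$. Then $\sum_k\mathcal E(S_k)$ is an ellipsoid if and only if every $S_k$ is a multiple of $S_t$.*

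*Proof:* Sufficiency is clear. Conversely, discard the zero summands and suppose $\sum_k\sqrt{v^TS_kv}=\sqrt{v^TSv}$, where necessarily $S\succ0$. A singular $S_k$ would produce a kink at a nonzero vector of its kernel. The other terms are convex and cannot cancel it, so all $S_k\succ0$.

Restrict the identity to a line $v_0+zv_1$, with $v_0,v_1$ linearly independent. It becomes $\sum_k\sqrt{p_k(z)}=\sqrt{p(z)}$ for real quadratics with simple nonreal roots. Continue it analytically once around a root of $p_i$. Exactly the square roots of the quadratics proportional to $p_i$ change sign. If $p$ were not among them, a nonempty sum of positive terms would vanish. Hence $v^TS_iv/v^TSv$ is constant on every such line, and $S_i$ is a multiple of $S$. ■

**Theorem 3.** *(i) For pure prediction, put $Q_0=P_0$ and $S_k=(A_t\cdots A_{k+1})Q_k(A_t\cdots A_{k+1})^T$. Then*
$$\mathcal X_t^*=\hat x_t+\sum_{k=0}^t\gamma(a_k)\,\mathcal E(S_k).$$
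*If all $a_k>0$, this set is an ellipsoid if and only if every $S_k$ is a multiple of $Q_t$.*

*(ii) Consider one prediction step with $n=2$, $A_1=P_0=I$, $Q_1=\operatorname{diag}(1,9)$ and $a_0=a_1=a$. Fix $\alpha\in(0,1)$. For all large $a$, no ellipse homothetic to $\mathcal E(P_1)$ has minimum area among the ellipses of lower probability at least $1-\alpha$.*

*(iii) Consider the filter with $a_0>0$, and with $a_k=0$ and $b_k>0$ for $k\ge1$. If all $D_k$ are multiples of $P_t$, then $\mathcal X_t^*$ is homothetic to $\mathcal E(P_t)$. Otherwise it is not an ellipsoid once $a_0,b_1,\dots,b_t$ are multiplied by any sufficiently small $\theta>0$.*

*Proof:* (i) Write $w_0=x_0-\hat x_0$. By (2), the conditional mean of $w_k$ given the past lies in $\gamma(a_k)\mathcal E(Q_k)$. Independent noises attain arbitrary boundary points of these ellipsoids simultaneously. Linearity gives the formula, and Lemma 2 gives the criterion.

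(ii) We may take $\hat x_0=0$. Under each admissible law, the densities of $x_0$ and $Q_1^{-1/2}w_1$ are at most $e^a$ times the standard one. Put $r^2=2a+2\log(2/\alpha)$. With probability at least $1-\alpha$, both vectors have norm at most $r$, and then
$$x_1\in r\big(\mathcal E(I)+\mathcal E(Q_1)\big)\subseteq r\,\mathcal E\big(3I+\tfrac32Q_1\big).$$
The inclusion follows from $(x+y)^2\le3x^2+\frac32y^2$. This ellipse has area $(2\pi a+O(1))\sqrt{74.25}$.

Fix $\theta\in(0,1)$. Let $q_0=1$ where the first coordinate of $x_0$ exceeds $\theta\sqrt{2a}$, and $q_0=e^{-a}$ elsewhere. Define $q_1$ likewise from $w_1$. Each of these half-planes has nominal probability $e^{-\theta^2a+o(a)}$, so its perturbed probability tends to one. The same holds with the signs reversed.

For large $a$, any region of lower probability at least $1-\alpha$ therefore has width at least $4\theta\sqrt{2a}$ along the first axis. Since $P_1=\operatorname{diag}(2,10)$, such a region homothetic to $\mathcal E(P_1)$ has area at least $2\pi a\theta^2\sqrt{80}$. Taking $\theta$ close to $1$ proves the claim.

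(iii) By Theorem 1, $\mathcal X_t^*=\hat x_t+\mathcal K_t$. The first assertion holds because $H$ is positively homogeneous in $(\sigma_0,\dots,\sigma_t)$.

For the second, write $\prod_kf_k-1=\sum_k(f_k-1)\prod_{i<k}f_i$. The $k$th term is $\mathcal F_k$-measurable and lies in $[0,\lambda_ke^{\ell_0}]$. Since $E\prod_kf_k\ge1$,
$$H(v)\le e^{\ell_0}\sum_k\lambda_kE(v^TM_k)^+=\frac{e^{\ell_0}}{\sqrt{2\pi}}\sum_k\lambda_k\sigma_k.$$
Replace $\lambda_k$ by $\theta\lambda_k$. This bound, the inclusion $\mathcal S_t[\beta]\subseteq\mathcal K_t$ and Lemma 1 show that
$$\mathcal K_t/\theta\longrightarrow(2\pi)^{-1/2}\sum_k\lambda_k\mathcal E(D_k)\qquad(\theta\to0).$$
By Lemma 2 the limit is not an ellipsoid, whereas limits of ellipsoids are ellipsoids. ■

By (i), the system in (ii) has a non-elliptical set of means for every $a>0$.

## 6. Time-invariant systems and credible regions

Let $A,C,Q,R$ be constant, with $C\ne0$. Let $a_k=a$ and $b_k=b$ for $k\ge1$, and assume $L=2a+2b>0$.

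We recall some standard facts [12]. If $(A,C)$ is detectable, then $P_t\to P\succ0$, and the smoother gains $J_k=P_kA^T(AP_kA^T+Q)^{-1}$ converge to a matrix $J$. Its spectral radius $\zeta$ equals that of the steady-state KF closed-loop matrix, and $\zeta<1$. Moreover,
$$E[Z_k\mid Z_t]=J_k\cdots J_{t-1}Z_t,\qquad\operatorname{Cov}(Z_k)\preceq P_k.\tag{9}$$
If $(A,C)$ is not detectable, $P_t$ is unbounded, since $Q\succ0$ excites an unobservable mode that does not decay.

Write $\|z\|=|P_t^{-1/2}z|$ and $p(r)=\Pi(\|Z_t\|>r)$, the tail of the chi distribution with $n$ degrees of freedom. Let $\bar p(r)$ be the supremum, over all times and records, of the upper posterior probability of $\{\|X_t-\hat x_t\|>r\}$. Then
$$\rho(\alpha)=\inf\{r^2:r\ge0,\ \bar p(r)\le\alpha\}$$
is the infimum of the scaling factors that always give the KF ellipsoid lower probability at least $1-\alpha$. Without imprecision it is the chi-square quantile $\chi^2_{n,1-\alpha}$.

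**Theorem 4.** *Under the assumptions of this section, the sets $\mathcal K_t$ are bounded uniformly in $t$ if and only if $(A,C)$ is detectable. In that case:*

*(i) There are $c_1,c_2>0$, depending only on the nominal matrices, such that for all $t\ge1$ and all records*
$$c_1\gamma(L)\,\mathcal E(P_t)\subseteq\mathcal X_t^*-\hat x_t\subseteq c_2\gamma(a_0+L)\,\mathcal E(P_t).$$

*(ii) Put $\kappa=L/\log(1/\zeta)$, with $\kappa=0$ if $\zeta=0$. As $r\to\infty$ and $\alpha\to0$,*
$$\bar p(r)=r^{\kappa+o(1)}p(r),\qquad\rho(\alpha)=\chi^2_{n,1-\alpha}+(\kappa+o(1))\log\log(1/\alpha).$$

*Proof:* Using only the factor $f_t$ shows that $\mathcal K_t\supseteq\gamma(a+2b)\mathcal E(P_t)$. So detectability is necessary. Assume it from now on, and fix $\zeta<\zeta_1<\zeta_2<1$. The letter $c$ denotes positive constants independent of $t$, $r$ and the record.

Since $J_k\to J$, the products in (9) have norm at most $c\zeta_1^{t-k}$. The matrix $\operatorname{Cov}(Z_k)^{-1}$ is bounded by the $k$th diagonal block of the precision matrix of $\Pi$, hence by $P_0^{-1}+Q^{-1}+A^TQ^{-1}A+C^TR^{-1}C$. Therefore
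$$D_k=\operatorname{Cov}(Z_t,Z_k)\operatorname{Cov}(Z_k)^{-1}\operatorname{Cov}(Z_k,Z_t)\preceq c\,\zeta_1^{2(t-k)}P_t,\tag{10}$$
with a constant that does not depend on the imprecision.

(i) Concavity gives $\gamma(\ell_k)-\gamma(\ell_{k+1})\le\gamma(\lambda_k)\le\gamma(a_0+L)$. Theorem 2 and (10) then give the outer inclusion, already for $\mathcal K_t$.

If $b\ge a$, varying only $r_t$ gives the inner set $\gamma(2b)\mathcal E(P_t)$, and $2b\ge L/2$.

If $a>b$, vary only $q_t$, as a function of $w_t$, so that $n_t$ is constant. Under the nominal posterior, $\operatorname{Cov}(w_t)\preceq Q$ and
$$\operatorname{Cov}(w_t,Z_t)=(I-AJ_{t-1})P_t=Q(AP_{t-1}A^T+Q)^{-1}P_t.$$
The last matrix has a uniformly bounded inverse. Thus $E[v^TZ_t\mid w_t]$ has variance at least $c\,v^TP_tv$. The equality case of (2), with $a\ge L/4$, gives the inner inclusion.

(ii) *Upper bound.* Let $\mu\in\mathcal G$. Given $\mathcal F_{k-1}$, its conditional density relative to $\Pi$ is at most $e^{\ell_k}$, and $\ell_k\le a_0+(t-k+1)L$. By (10),
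$$E_\mu\exp\big(\|M_k-M_{k-1}\|^2/(c\zeta_1^{2(t-k)})\big)\le2e^{\ell_k}.$$
Consider the Orlicz norm $\inf\{u>0:E_\mu e^{\xi^2/u^2}\le2\}$ of a variable $\xi$. By Jensen's inequality, $\|M_k-M_{k-1}\|$ has Orlicz norm at most $c\zeta_1^{t-k}\sqrt{1+\ell_k}$, hence at most $c\zeta_2^{t-k}$. By the triangle inequality, $\|M_{t-m}\|$ has Orlicz norm at most $c\zeta_2^m$.

For $r>1$ take $m=\lceil\log r/\log(1/\zeta_2)\rceil$. If $m\le t$, it follows that $E_\mu e^{2r\|M_{t-m}\|}\le c$. Under $\Pi$, the vector $Z_t-M_{t-m}$ is independent of $\mathcal F_{t-m}$ and has covariance at most $P_t$. Hence
$$\mu(\|Z_t\|>r)\le e^{mL}\,E_\mu\,p\big(r-\|M_{t-m}\|\big).$$
On $[0,\infty)$, $p(r)$ is within constant factors of $(1+r)^{n-2}e^{-r^2/2}$. This implies $p(r-x)\le c\,e^{2rx}p(r)$ for $r\ge1$ and $x\ge0$. Thus $\mu(\|Z_t\|>r)\le c\,e^{mL}p(r)$.

If $m>t$, the same bound follows from $d\mu/d\Pi\le e^{a_0+tL}$. Letting $\zeta_2\downarrow\zeta$ gives $\bar p(r)\le r^{\kappa+o(1)}p(r)$.

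*Lower bound.* Since $\bar p\ge p$, we may assume $\zeta>0$. Fix $\theta\in(0,\frac12)$. Put $m=\lfloor(1-2\theta)\log r/\log(1/\zeta)\rfloor$ and let $t>m$. For $t-m\le k<t$, take $f_k=e^L$ on $\{|Z_k|>r^\theta\}$ and $f_k=1$ elsewhere. Set the other factors to $1$. The covariances of the $Z_k$ are bounded, so for large $r$
$$E\prod_kf_k\le1+me^{mL}\max_k\Pi(|Z_k|>r^\theta)\le2.$$

Let $u^*$ be a complex unit left eigenvector of $J$ with eigenvalue of modulus $\zeta$. The direction $\mathbf e$ of $P_t^{-1/2}Z_t$ is uniform and independent of $\|Z_t\|$. Choose $c_0>0$ such that $|u^*P^{1/2}\mathbf e|\ge2c_0$ with probability at least $\frac12$.

For fixed $r$ and sufficiently large $t$, this event and $\|Z_t\|>r$ together imply
$$|J_{t-j}\cdots J_{t-1}Z_t|\ge c_0\zeta^jr\ge c_0r^{2\theta}\qquad(1\le j\le m).$$
The residuals $Z_k-E[Z_k\mid Z_t]$ are jointly independent of $Z_t$ and have bounded covariances. For large $r$, those with $t-m\le k<t$ all have norm at most $r^\theta$ with probability at least $\frac12$.

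So, on an event of $\Pi$-probability at least $p(r)/4$, we have $\|Z_t\|>r$ and $\prod_kf_k=e^{mL}$. Statement (A) in the proof of Theorem 1 gives $\bar p(r)\ge e^{mL}p(r)/8$. Letting $\theta\downarrow0$ proves the first formula.

Finally, $\bar p$ is positive and nonincreasing, and
$$\log\bar p(r)=-r^2/2+(n-2+\kappa+o(1))\log r.$$
Inversion gives $\rho(\alpha)=2\log(1/\alpha)+(n-2+\kappa+o(1))\log\log(1/\alpha)$. The same expansion with $\kappa=0$ holds for $\chi^2_{n,1-\alpha}$. ■

A single COR model multiplies tail probabilities by a bounded factor. When $\zeta>0$, for example when $A$ is invertible, Theorem 4 therefore shows that no COR model with fixed $\epsilon$ around the KF density contains all the posteriors.

## 7. Conclusions

We have extended the static Gaussian result of [3] to filtering around linear Gaussian models with positive definite covariances. The single ellipsoid is replaced by a sum of ellipsoids built from restarted Riccati recursions. For nonzero measurement matrices, this sum describes the worst-case deviation from the KF estimate in every direction, within factors $5/6$ and $2$. With precise transitions it does so for each record. The conjectured ellipsoidal shape fails in general, although for detectable time-invariant systems the set of means has that shape up to constants independent of time and data.

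Two questions remain open. The best inner constant in Theorem 2 lies in $[5/6,1]$, and we have not determined it. When the transitions are much more imprecise than the likelihoods, our universal constants apply to the worst case over records, and a formula with universal constants for each individual record is still to be found.

## References

[1] L. DeRobertis and J. A. Hartigan, "Bayesian inference using intervals of measures," *The Annals of Statistics*, vol. 9, pp. 235–244, 1981.

[2] P. Walley, *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, 1991.

[3] A. Benavoli and M. Zaffalon, "Density-ratio robustness in dynamic state estimation," *Mechanical Systems and Signal Processing*, vol. 37, 2013.

[4] A. Benavoli, M. Zaffalon, and E. Miranda, "Robust filtering through coherent lower previsions," *IEEE Transactions on Automatic Control*, vol. 56, pp. 1567–1581, 2011.

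[5] I. Molchanov and R. Turin, "Convex bodies generated by sublinear expectations of random vectors," arXiv:2006.02186, 2020.

[6] B. Noack, V. Klumpp, and U. D. Hanebeck, "State estimation with sets of densities considering stochastic and systematic errors," in *12th International Conference on Information Fusion*, 2009.

[7] F. Le Gland and N. Oudjane, "Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters," *The Annals of Applied Probability*, vol. 14, pp. 144–187, 2004.

[8] P. Del Moral and M. Gerber, "A perturbation theory for Feynman–Kac models and their particle interpretations," arXiv:2610.21587, 2026.

[9] F. González, Ö. D. Akyildiz, D. Crisan, and J. Míguez, "An operator-theoretic analysis of nonlinear filtering under model misspecification," arXiv:2607.11378, 2026.

[10] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.

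[11] A. Prékopa, "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum (Szeged)*, vol. 34, pp. 335–343, 1973.

[12] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.
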